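\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp Limits of Data Reuse in Multiplicative\\ Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Multiplicative Stochastic Gradient Descent (M-SGD) replaces minibatch sampling by random weights with the same mean and covariance. Bhattacharya and Jiang showed that, with fresh data at every step, all such weights obey one convergence bound on a strongly convex objective. They expected most of their results to survive without fresh data. We determine, for every weight law, how long this bound survives on one large sample of size $n$, in the worst case over smooth losses of any dimension. The answer depends on the very small weights, which the mean and covariance do not control. When an explicit statistic of the weights is below an absolute constant, the online bound holds. When it is above another absolute constant, the iterates diverge exponentially on a problem whose objective is $\frac{\lambda}{2}|x|^2$. For Gaussian, Dirichlet and minibatch weights, the number of safe steps has order $\log n$, $\sqrt n$ and $n$ respectively.
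\end{abstract}
\noindent\textbf{Keywords:} Multiplicative Stochastic Gradient Descent, data reuse, lower bounds, universality, Dirichlet weights, strong convexity

\section{Introduction}
Stochastic Gradient Descent (SGD) minimizes an objective $g(x)=\E\,l(x,u)$ using gradients of the loss $l$ at sampled data points~\cite{rm}. Its theory is simplest when each data point is used once. In practice one sample is drawn and then revisited.

The M-SGD algorithm of Wu et al.~\cite{wu} moves along a randomly weighted sum of sample gradients. Bhattacharya and Jiang~\cite{bj} analyze its online version, in which $n$ new data points arrive at each step. Their theme is universality: weights with the mean and covariance of a minibatch of size $m$ behave alike. Their three examples are Gaussian weights, Dirichlet weights and the minibatch itself. In the convex regime they ask only that $g$ be strongly convex, so individual losses may be nonconvex. After their Assumption 5 they state a strong belief that most of their results hold without refreshing the data. We study that algorithm.

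\medskip
\begin{algorithm}[H]
\textbf{Input}: starting point $x_0\in\R^p$, loss $l$, step size $\gamma>0$.\\
Draw $u_1,\dots,u_n$ independently from $Q$, once.\\
\For{$k=0,1,2,\dots$}{
Draw a weight vector $W_k=(w_{1,k},\dots,w_{n,k})^{\mathsf T}$.\\
Set $x_{k+1}=x_k-\gamma\sum_{i=1}^n w_{i,k}\nabla l(x_k,u_i)$.}
\caption{M-SGD on a fixed sample}\label{alg}
\end{algorithm}
\medskip

Universality breaks down for Algorithm~\ref{alg}, already among the examples of~\cite{bj}. Let the losses have $H$-Lipschitz gradients and let $g$ be $\lambda$-strongly convex, with $H/\lambda$ above an absolute constant. For large $n$, the online bound holds on every such problem for the following number of steps, up to absolute constants, and no longer.
\[
\begin{array}{c|c|c}
\text{Gaussian weights}&\text{Dirichlet weights}&\text{minibatch weights}\\ \hline
\rule{0pt}{22pt}\dfrac{\log n}{H\gamma}&\sqrt{\dfrac{n}{mH\gamma}}&\dfrac{\lambda n}{Hm}
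\end{array}
\]
These rates follow from two matching theorems that apply to every weight law.

Hardt, Recht and Singer~\cite{hrs} proved that SGD on a fixed sample is stable for all time if every loss is smooth and strongly convex. For nonconvex losses they use the fact that a data point cannot affect the iterates before it is sampled. That argument gives nothing for Gaussian or Dirichlet weights, which touch every point at the first step. We apply the idea at a sequence of precisions and combine it with leave-one-out estimates in the style of~\cite{be,fv}.

Overfitting lower bounds for nonsmooth losses are known for full-batch descent~\cite{akl,livni,bl} and for multi-pass SGD~\cite{vkl}. Kale, Sekhari and Sridharan~\cite{kss} treat nonsmooth losses when only the objective is convex. Abbe et al.~\cite{abbe} show that sufficiently precise minibatch gradients reveal individual samples. We borrow two devices from this literature: storing information about the sample in small coordinates of the iterate, and Feldman's packing of exponentially many directions~\cite{feldman}. Our losses are smooth and our objective is an isotropic quadratic. We know of no earlier result that determines how the safe duration of data reuse depends on the law of the weights.

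\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $\E[Z;E]=\E[Z\one_E]$. The variance of a random vector means the trace of its covariance. The letters $c,C$ denote positive absolute constants that may change from line to line. A \emph{problem} consists of a dimension $p$, a data law $Q$, a deterministic point $x_0$ and a loss satisfying the first assumption below. All three assumptions are in force throughout.

\begin{assumption}\label{a1}
For every $u$, the function $l(\cdot,u)$ is $C^2$ and has an $H$-Lipschitz gradient. The objective $g=\E\,l(\cdot,u)$ is $\lambda$-strongly convex with minimizer $x^*$, and $\sigma_*^2=\E|\nabla l(x^*,u)|^2<\infty$. We put $\kappa=H/\lambda$.
\end{assumption}

\begin{remark}\label{r:ay}
In~\cite{bj} the square root $\sigma(x)$ of the covariance of $\nabla l(x,u)$ is also assumed to be Lipschitz. This is automatic. Define $L_x:\R^p\to L^2(Q)$ by $L_xy=\langle y,\nabla l(x,\cdot)-\nabla g(x)\rangle$, so that $\sigma(x)=(L_x^*L_x)^{1/2}$. The Araki--Yamagami inequality~\cite{ay} says that $L\mapsto(L^*L)^{1/2}$ is $\sqrt2$-Lipschitz in Hilbert--Schmidt norm. Hence $\|\sigma(x)-\sigma(y)\|_F\le\sqrt2H|x-y|$.
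\end{remark}

\begin{assumption}\label{a2}
We have $n\ge2$ and $1\le m\le n$. The vectors $W_k$ are iid and independent of the data, with mean $\frac1n\one$ and covariance $\frac{n-m}{mn(n-1)}(I-\frac1n\one\one^{\mathsf T})$.
\end{assumption}

This is Assumption 4 of~\cite{bj}, and it allows negative weights. It implies $\sum_iw_{i,k}=1$ almost surely and $\E w_{i,k}^2=1/(mn)$. For fixed vectors $y_i$ it gives
\begin{equation}\label{W}
\E\sum_iw_{i,k}y_i=\frac1n\sum_iy_i,\qquad
\operatorname{Var}\Big(\sum_iw_{i,k}y_i\Big)\le\frac1{mn}\sum_i|y_i|^2 .
\end{equation}

\begin{assumption}\label{a3}
The step size satisfies $0<\gamma\le\min\{1/(2H),\ \lambda m/(16H^2)\}$.
\end{assumption}

Our benchmark is
\[
r_k=e^{-\lambda\gamma k/2}|x_0-x^*|+\sigma_*\sqrt{\frac{\gamma}{\lambda m}}.
\]
The online algorithm has mean squared error at most $Cr_k^2$ for every $k$ and every weight law. A bound of this form is Proposition 3.3 of~\cite{bj}. The step size condition there contains a factor $p$, but Assumption~\ref{a3} suffices, as noted after Lemma~\ref{l:reduce}.

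\begin{remark}
With reused data an exceptional event must be allowed. Take $H>2\lambda$ and $l(x,u)=\frac12(\lambda+(H-\lambda)u)x^2$, with $u$ a random sign. With probability $2^{-n}$ all sampled losses are concave, and this alone makes the mean squared error diverge eventually. Our lower bounds concern typical samples.
\end{remark}

\section{Main Results}
\subsection{The Exposure of the Sample}
Call the index $i$ \emph{visible at depth $s$} once it has received a weight larger than $e^{-s}$ in absolute value. The visible set and the visible fraction after $k$ steps are
\[
S_k(s)=\{i:\ |w_{i,j}|>e^{-s}\text{ for some }j<k\},\qquad V_k(s)=\frac{|S_k(s)|}{n}.
\]
For an integer $K\ge1$, put $T=\gamma K$ and $s_0=\lambda T+\log\frac{n}{\lambda\gamma}$. Define the \emph{exposure}
\begin{equation}\label{Gamma}
\Gamma_K=\sup_{s\ge s_0}\frac{HT\,V_K(s)}{s}.
\end{equation}
It is a function of $W_0,\dots,W_{K-1}$ alone, and $\Gamma_K\le\kappa$.

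The definition has the following interpretation. A weight of size $e^{-s}$ leaves a trace of that size in the iterate. If a fraction $V$ of the data has left a trace, the curvature met by the algorithm can be biased by about $HV$. Over time $T$ this amplifies the trace by about $e^{HTV}$, which matters once $HTV$ exceeds $s$. The next two theorems show that this criterion is exact up to absolute constants.

\begin{theorem}\label{upper}
There is an absolute constant $C_0$ with the following property. Suppose $n\ge(m/(\lambda\gamma))^4$. For every problem, every weight law and every $K$, the event $E=\{\Gamma_K\le1/200\}$ satisfies
\begin{equation}\label{online}
\E\big[\,|x_k-x^*|^2;E\,\big]\le C_0\,r_k^2\qquad\text{for all }k\le K.
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
There is an absolute constant $C_1$ with the following property. Suppose $\kappa\ge C_1$. For every weight law and every $K$ there is a problem in dimension $p\le Cn\log\kappa$ such that:
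\begin{enumerate}
\item[(i)] $g(x)=\frac\lambda2|x|^2$ and $|x_0|=1$, and every $l(\cdot,u)$ is $C^\infty$ and equals $g$ near $x^*=0$;
\item[(ii)] outside an event of probability at most $0.01$, the inequality $\Gamma_K\ge C_1$ implies
\[
|x_k|\ge n^{k/K}e^{\lambda\gamma k}\qquad\text{for all }k\ge2K.
\]
\end{enumerate}
\end{theorem}
All proofs are in the Appendix. The loss in Theorem~\ref{lower} is built from $n,\gamma,K,\lambda,H$. It depends on the weight law only through one scalar in $[1,2]$.

\subsection{The Reuse Horizon}
Fix $n,m,\gamma,\lambda,H$ and a weight law. Call a number $K$ \emph{safe} if every problem admits an event $E$ with $\Pp(E)\ge0.9$ for which \eqref{online} holds. Call $K$ \emph{fatal} if some problem with $\sigma_*=0$ and $|x_0-x^*|=1$ satisfies
\[
\Pp\big(|x_k-x^*|\ge ne^{\lambda\gamma k}\text{ for all }k\ge K\big)\ge0.9 .
\]

\begin{coro}\label{c:all}
Let $\kappa\ge C$. For every weight law, the number
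\[
C\Big(\frac n{\kappa m}+\frac1{\lambda\gamma}\log\frac n{\lambda\gamma}\Big)
\]
is fatal. If $n\ge(m/(\lambda\gamma))^4$, then for every weight law $c\log n/(H\gamma)$ is safe and $Cn/(\kappa m)$ is fatal.
\end{coro}

\begin{remark}
The problem in Theorem~\ref{lower} meets the loss assumptions of~\cite{bj}, by Remark~\ref{r:ay}. Its dimension and the bounds on its Lipschitz constants do not depend on $\gamma$, so it also meets their step size condition when $\gamma$ is small. Since $\|\sigma(x)\|_F\le H|x|$, It\^o's formula shows that their diffusion
\[
dX_t=-\nabla g(X_t)\,dt+\sqrt{\gamma/m}\,\sigma(X_t)\,dB_t
\]
satisfies $\E|X_t|^2\le e^{-\lambda t}$. In Corollary~\ref{c:all}, therefore, the Wasserstein distance $W_2(x_k,X_{k\gamma})$ grows exponentially. Thus neither Proposition 3.3 of~\cite{bj} nor a time-uniform diffusion approximation extends to reused data in general, whatever the weights.
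\end{remark}

For a fixed condition number, one marginal distribution decides the horizon.

\begin{coro}\label{c:exch}
Let $\kappa\ge C$ and $n\ge(m/(\lambda\gamma))^4$. Suppose every coordinate of $W_0$ has the law of a random variable $w$, and put
\[
K_*=\min\big\{K\in\mathbb N:\ K\,\Pp(|w|>e^{-H\gamma K})\ge1\big\}.
\]
Then $cK_*/\kappa$ is safe and $CK_*$ is fatal.
\end{coro}

For the examples of~\cite{bj} we also obtain the exact dependence on $\kappa$.

\begin{theorem}\label{three}
Fix $m\ge2$, $\gamma$, $\lambda$ and $H$ with $\kappa\ge C$. In each case below, $cK_n$ is safe and $CK_n$ is fatal for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] $K_n=\log n/(H\gamma)$ for Gaussian weights. The same holds for
\[
W=\tfrac1n\one+\sqrt{\tfrac{n-m}{mn(n-1)}}\,\big(I-\tfrac1n\one\one^{\mathsf T}\big)X,
\]
where $X$ has iid coordinates from any fixed law with variance one.
\item[(ii)] $K_n=\sqrt{n/(mH\gamma)}$ for Dirichlet weights with all parameters equal to $\frac{m-1}{n-m}$.
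\item[(iii)] $K_n=n/(\kappa m)$ for minibatch weights, which equal $1/m$ on a uniformly chosen set of $m$ indices.
\end{enumerate}
\end{theorem}
By Corollary~\ref{c:all}, Gaussian weights have the shortest possible horizon and minibatch weights have the longest, up to absolute constants. Since the constants do not depend on $m$, one may let $m\to\infty$ slowly. All three laws then satisfy the same central limit theorem in~\cite{bj}, while their horizons remain far apart.

\subsection{The Role of the Dimension}
A standard uniform convergence argument (compare~\cite{mbm}) gives the following complement.

\begin{prop}\label{lowdim}
Suppose $n\ge m/(\lambda\gamma)$ and $n\ge C\kappa^2(p+\log(Kn))$. For every problem in dimension $p$ and every weight law, \eqref{online} holds for an event $E$ with $\Pp(E)\ge0.9$.
\end{prop}
In fixed dimension, then, the convergence bound of~\cite{bj} survives data reuse for exponentially many steps, in line with their expectation. For fixed $\kappa$, the failures in Theorem~\ref{three} require dimension of order $n$, which is the dimension we use.

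\section{Discussion}
With fresh data, two moments of the weights determine the convergence bound of M-SGD. With reused data, its duration is determined by how many weights exceed an exponentially small threshold. This is why Dirichlet weights, almost all of which are tiny, fall strictly between Gaussian and minibatch weights.

These are worst-case statements in exact arithmetic. The Gaussian example uses scales that are polynomially small in $n$, whereas the Dirichlet example uses scales $e^{-\Theta(\sqrt n)}$. We leave three questions open. The first is whether the condition $n\ge(m/(\lambda\gamma))^4$ in Theorem~\ref{upper} can be substantially weakened. The second is how the horizon depends on $p$ between $n/\kappa^2$ and $n$. The third is whether the three laws separate on losses that arise in applications.

\section{Appendix}
Replacing $(l,\gamma)$ by $(l/\lambda,\lambda\gamma)$ and translating, we assume $\lambda=1$ and $x^*=0$. Put $A=m/\gamma$ and $\nu=n/\gamma$. Then
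\begin{equation}\label{basic}
H=\kappa,\quad \gamma\le\tfrac12,\quad s_0=T+\log\nu,\quad H\le\sqrt A,\quad \sigma_*\le\sqrt A\,r_k,\quad r_{k+1}\ge e^{-\gamma/2}r_k .
\end{equation}

\subsection*{Proofs for the Upper Bounds}
Let $\zeta(x,u)=\nabla l(x,u)-\nabla g(x)$ and $\bar\zeta(x)=\frac1n\sum_i\zeta(x,u_i)$. Both are $2H$-Lipschitz in $x$. The map $x\mapsto x-\gamma\nabla g(x)$ is $(1-\gamma)$-Lipschitz and fixes $0$.

We work with events $E_0\supseteq E_1\supseteq\dots\supseteq E_K$, where $E_k$ is determined by the data and $W_0,\dots,W_{k-1}$. Write $\|Z\|_k=\E[|Z|^2;E_k]^{1/2}$, so that $\|Z\|_{k+1}\le\|Z\|_k$.

\begin{lemma}\label{l:reduce}
If $\|\bar\zeta(x_k)\|_k\le\frac18\|x_k\|_k+\beta r_k$ for all $k<K$, then $\|x_k\|_k\le Dr_k$ for all $k\le K$, where $D=\max(8,16\beta)$.
\end{lemma}
\begin{proof}
Condition on the data and the past weights. By \eqref{W}, the mean of $x_{k+1}$ is $x_k-\gamma\nabla g(x_k)-\gamma\bar\zeta(x_k)$, and its variance is at most $\frac{\gamma^2}{mn}\sum_i|\nabla l(x_k,u_i)|^2$. Hence $\delta_k=\|x_k\|_k$ satisfies
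\begin{align*}
\delta_{k+1}^2&\le\big((1-\tfrac78\gamma)\delta_k+\gamma\beta r_k\big)^2+\tfrac{2\gamma^2}m(\sigma_*^2+H^2\delta_k^2)\\
&\le\big((1-\tfrac78\gamma)\delta_k+\gamma\beta r_k\big)^2+2\gamma r_k^2+\tfrac\gamma8\delta_k^2 .
\end{align*}
We have $\delta_0\le r_0$. If $\delta_k\le Dr_k$, the last line is at most
\[
\big[(1-\tfrac{13}{16}\gamma)^2+\tfrac\gamma{32}+\tfrac\gamma8\big]D^2r_k^2\le(1-\gamma)D^2r_k^2\le D^2r_{k+1}^2.\qedhere
\]
\end{proof}
For the online algorithm the conditional mean has no $\bar\zeta$ term, and the expected variance obeys the same bound. The same induction gives $\E|x_k|^2\le64r_k^2$.

Next we discard the small weights. Define
\[
\Phi_k^s(x)=x-\gamma\sum_iw_{i,k}\one\{|w_{i,k}|>e^{-s}\}\nabla l(x,u_i),\qquad x^s_{k+1}=\Phi_k^s(x_k^s),\quad x_0^s=x_0 .
\]
Let $u_1',\dots,u_n'$ be an independent copy of the sample. Let $\mathcal F_k^s$ be generated by $W_0,\dots,W_{k-1}$, the $u_i$ with $i\in S_k(s)$, and all the $u_i'$. Then $x_k^t$ is $\mathcal F_k^s$-measurable for every $t\le s$. The set $S_k(s)$ depends only on the weights. So, given $\mathcal F_k^s$, the vector $W_k$ and the $u_i$ with $i\notin S_k(s)$ are independent with their original laws.

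\begin{lemma}\label{l:step}
If $s\ge4s_0$ and $x,y$ are $\mathcal F_k^s$-measurable, then
\[
\E\big[|\Phi_k^s(x)-\Phi_k^s(y)|^2\mid\mathcal F_k^s\big]^{1/2}\le\big(1-\tfrac34\gamma+2\gamma HV_k(s)\big)|x-y| .
\]
\end{lemma}
\begin{proof}
First consider the untruncated map $\Phi_k^\infty$. The conditional mean of $\Phi_k^\infty(x)-\Phi_k^\infty(y)$ is
\[
x-y-\gamma(\nabla g(x)-\nabla g(y))-\frac\gamma n\sum_{i\in S_k(s)}\big(\zeta(x,u_i)-\zeta(y,u_i)\big).
\]
Its norm is at most $a|x-y|$, where $a=1-\gamma+2\gamma HV_k(s)\ge\frac12$. By \eqref{W} and the law of total variance, the conditional variance is at most $\gamma^2H^2(\frac1m+\frac1n)|x-y|^2\le\frac\gamma8|x-y|^2$. We have $(a^2+\gamma/8)^{1/2}\le a+\gamma/8$. Finally, $\Phi_k^s-\Phi_k^\infty$ has Lipschitz constant at most $\gamma Hne^{-s}\le\gamma/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $E_k$ be the event that $V_k(s)\le s/(200HT)$ for all $s\ge s_0$. These events decrease, and $E_K=E$. By Lemma~\ref{l:reduce} it suffices to prove $\|\bar\zeta(x_k)\|_k\le Cr_k$.

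For $s\ge4s_0$ put $\Theta_s=e^{(s-4T)/100}\ge1$. On $E_k$ the factor in Lemma~\ref{l:step} is at most
\[
1-\frac{3\gamma}4+\frac s{100K}\le e^{-0.7\gamma}\Theta_s^{1/K}=:\rho_s .
\]
Since $r_j\le e^{\gamma(k-j)/2}r_k$ for $j\le k$, summing a geometric series shows that, for $k\le K$,
\begin{equation}\label{gron}
\delta_{j+1}\le\rho_s\delta_j+\gamma\beta r_j\ \text{ for all }j<k
\quad\Longrightarrow\quad
\delta_k\le\Theta_s\big(e^{-\gamma k/2}\delta_0+C\beta r_k\big).
\end{equation}

\emph{Step 1: a rough bound.} The vectors $\nabla l(0,u_i)$ are independent, centered and independent of the weights. Hence $\|\Phi_k^s(0)\|_k\le\gamma\sigma_*/\sqrt m\le\gamma\sqrt A\,r_k$. Lemma~\ref{l:step} with $y=0$ and \eqref{gron} give $\|x_k^s\|_k\le C\Theta_s\sqrt A\,r_k$. So for any variable $u$ with law $Q$, independent of $x_k^s$ or not,
\begin{equation}\label{rough}
\|\nabla l(x_k^s,u)\|_k\le\sigma_*+H\|x_k^s\|_k\le C\Theta_sAr_k .
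\end{equation}

\emph{Step 2: comparing depths.} Write
\[
x_{k+1}^{2s}-x_{k+1}^s=\big[\Phi_k^{2s}(x_k^{2s})-\Phi_k^{2s}(x_k^s)\big]+\big[\Phi_k^{2s}(x_k^s)-\Phi_k^s(x_k^s)\big].
\]
Lemma~\ref{l:step} at depth $2s$ applies to the first bracket. The second has norm at most $\gamma e^{-s}\sum_i|\nabla l(x_k^s,u_i)|$. By \eqref{gron} and \eqref{rough},
\[
\|x_k^{2s}-x_k^s\|_k\le C\Theta_{2s}\Theta_s\,ne^{-s}Ar_k\le Cne^{-s/2}Ar_k .
\]
For each outcome, $x_k^s=x_k$ when $s$ is large enough. Put $y_k=x_k^{4s_0}$ and sum over $s=2^js_0$, $j\ge2$. Since $s_0\ge\log n$, we get $\|x_k-y_k\|_k\le CAr_k/n$. Therefore
\begin{equation}\label{tele}
\|\bar\zeta(x_k)-\bar\zeta(y_k)\|_k\le CA^{3/2}r_k/n\le Cr_k .
\end{equation}

\emph{Step 3: replacing one data point.} Take $s=4s_0$. As $\nu\le nA\le n^{5/4}$, we have $\Theta:=\Theta_s=\nu^{1/25}\le n^{1/20}$. Let $y^i$ be the process $y$ run with $u_i'$ in place of $u_i$, and let $y^{ij}$ have both $u_i$ and $u_j$ replaced. Each has the same joint law with the weights as $y$. Moreover,
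\[
|y_{k+1}-y^i_{k+1}|\le|\Phi_k^s(y_k)-\Phi_k^s(y_k^i)|+\gamma|w_{i,k}|\,|\nabla l(y_k^i,u_i)-\nabla l(y_k^i,u_i')| .
\]
The weight $w_{i,k}$ is independent of $E_k$ and of the factor it multiplies, and $\E w_{i,k}^2\le1/n$. So Lemma~\ref{l:step}, \eqref{gron} and \eqref{rough} give
\[
\Delta_k:=\max_i\|y_k-y_k^i\|_k\le C\Theta^2Ar_k/\sqrt n .
\]
Put $Z_i=\zeta(y_k^i,u_i)$. Then $\|Z_i\|_k\le C\Theta Ar_k$ and $\|\bar\zeta(y_k)-\frac1n\sum_iZ_i\|_k\le2H\Delta_k$. For $i\ne j$,
\[
\E[\langle Z_i,Z_j\rangle;E_k]=\E\big[\langle Z_i-\zeta(y_k^{ij},u_i),\,Z_j-\zeta(y_k^{ij},u_j)\rangle;E_k\big]\le4H^2\Delta_k^2 ,
\]
because each of the three added terms vanishes on integrating over $u_i$ or $u_j$. It follows that
\[
\|\bar\zeta(y_k)\|_k\le4H\Delta_k+\frac{C\Theta Ar_k}{\sqrt n}\le\frac{C\Theta^2A^{3/2}}{\sqrt n}\,r_k\le Cn^{\frac1{10}+\frac38-\frac12}r_k\le Cr_k .
\]
Together with \eqref{tele}, this proves the theorem.
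\end{proof}

\begin{proof}[Proof of Proposition~\ref{lowdim}]
We may assume $r_K>0$, since otherwise the iterates stay at $0$. By \eqref{W} and induction, $(\E|x_k|^2)^{1/2}+\sigma_*\le2^k(|x_0|+\sigma_*)$. So with probability at least $0.95$, the iterates up to time $K$ have norm at most $R=40\cdot2^K(|x_0|+\sigma_*)$. Put $\varrho_j=2^jr_K$. By \eqref{basic} and $A\le n$, we have $\varrho_J\ge R$ for some $J\le C(K+\log n)$.

Consider the functions
\[
u\mapsto\langle y,\nabla l(\varrho_jx,u)-\nabla l(0,u)\rangle/\varrho_j,\qquad |x|,|y|\le1,\quad 0\le j\le J.
\]
They are bounded by $H$. For $0<\epsilon\le1$ they have a cover of size $N_\epsilon\le(J+1)(5/\epsilon)^{2p}$ at scale $\epsilon H$ in the uniform norm. Dudley's bound~\cite[Theorem 2.14.1]{vw} says that the largest deviation of their sample means from their expectations has mean at most
\[
\frac{CH}{\sqrt n}\int_0^1\sqrt{1+\log N_\epsilon}\,d\epsilon\le CH\sqrt{\frac{p+\log(J+1)}n}.
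\]
Thus, with probability at least $0.95$, this deviation is at most $1/16$. In that case $|\bar\zeta(x)|\le|\bar\zeta(0)|+\frac18|x|+r_K$ for all $|x|\le R$. Let $E_k$ be the intersection of this event with $\{\max_{j\le k}|x_j|\le R\}$. Since $\|\bar\zeta(0)\|_k\le\sigma_*/\sqrt n\le r_k$, Lemma~\ref{l:reduce} applies with $\beta=2$. We may take $C_0\ge32^2$.
\end{proof}

\subsection*{Proofs for the Lower Bound}
Signed weights can send an iterate close to $0$ in one step. The next lemma controls such steps using only two moments.

\begin{lemma}\label{l:growth}
Let $F_1,F_2,\dots$ be iid with mean $\mu>0$ and variance at most $1/m$. Let $\theta$ be independent of them and uniform on $[1,2]$. If $2\gamma\le\alpha\mu\le1/20$, then with probability at least $1-C\alpha/(m\mu)$,
\[
\prod_{j=1}^k|1-\gamma+\theta\alpha F_j|\ge e^{k\alpha\mu/10-2}\qquad\text{for all }k\ge0 .
\]
\end{lemma}
\begin{proof}
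Put $Y_j=\theta\alpha F_j-\gamma$ and $B_j=\one\{Y_j<-\frac12\}\max(0,-\log|1+Y_j|)$. Then $\log|1+Y_j|\ge Y_j-Y_j^2-B_j$. The number $\bar Y=\theta\alpha\mu-\gamma$ lies in $[\alpha\mu/2,1/10]$, so $\bar Y-2\bar Y^2\ge0.4\alpha\mu$. Hence
\begin{equation}\label{loglow}
\log|1+Y_j|\ge0.4\alpha\mu+\theta\alpha(F_j-\mu)-D_j,\qquad D_j=8\alpha^2(F_j-\mu)^2+B_j .
\end{equation}
If $B_j\ne0$ then $\alpha F_j<-1/8$, an event of probability at most $64\alpha^2/m$. On that event the integral of $B_j$ over $\theta$ is at most $2/(\alpha|F_j|)\le16$. So $\E D_j\le C\alpha^2/m$.

Nonnegative iid variables satisfy the maximal inequality $\Pp(\sup_k\frac1k\sum_{j\le k}D_j>y)\le\E D_1/y$. Apply it conditionally on $\theta$. Outside probability $C\alpha/(m\mu)$, we get $\sum_{j\le k}D_j\le0.1k\alpha\mu$ for all $k$.

The Dubins--Savage inequality~\cite{ds} states that a centered random walk with step variance $v$ ever reaches the line $akv+b$ with probability at most $1/(1+ab)$, for $a,b>0$. Take $a=m\mu/10$ and $b=1/\alpha$. Outside probability $10\alpha/(m\mu)$, we get $\sum_{j\le k}(F_j-\mu)\ge-k\mu/10-1/\alpha$ for all $k$. Summing \eqref{loglow} finishes the proof.
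\end{proof}

Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

\begin{lemma}\label{l:cones}
For each $d\ge1$ there are unit vectors $v_I\in\R^{12d}$ and smooth functions $\Psi_I$ on $\R^{12d}$, indexed by the subsets $I\subseteq\{1,\dots,d\}$, with the following properties. The supports of the $\Psi_I$ are disjoint and avoid the open unit ball. Their Hessians have operator norm at most $C$. Near each point $tv_I$ with $|t|>2$, we have $\Psi_I(b)=\frac12|b|^2$.
\end{lemma}
\begin{proof}
Take independent normalized random sign vectors. By Hoeffding's inequality, the probability that some pair has $|\langle v_I,v_{I'}\rangle|>1/2$ is at most $4^de^{-3d/2}<1$. Fix vectors with no such pair, and set
\[
\Psi_I(b)=\tfrac12|b|^2\,\big(1-\chi(|b|)\big)\,\chi\big(10-10\langle b,v_I\rangle^2/|b|^2\big).
\]
On its support $\langle b,v_I\rangle^2\ge0.8|b|^2$. Since $\langle b,v_I\rangle^2+\langle b,v_{I'}\rangle^2\le1.5|b|^2$, the supports are disjoint. For $1\le|b|\le3$, $\Psi_I$ is a fixed smooth function of $|b|^2$ and $\langle b,v_I\rangle$, so its Hessian is bounded independently of $d$. For $|b|>2$ it is homogeneous of degree two, so the bound persists.
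\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $M$ be a large absolute constant and $C_1=10^4M$. Note that $e^{s_0}\ge\nu\ge H\ge C_1$. Put
\[
q=1-\gamma,\qquad d=2n,\qquad J=\lceil\log_2H\rceil,\qquad s_j=2^js_0\quad(0\le j\le J).
\]
We will use $d\le e^{s_0}$ and $\gamma q^K\ge\gamma e^{-2T}\ge5e^{-2s_0}$.

\emph{Step 1: the loss.} Write $x=(z,a,b^0,\dots,b^J)$, with $z\in\R$, $a\in\R^d$ and $b^j\in\R^{12d}$. Start from $x_0=(1,0,\dots,0)$. The coordinate $z$ acts as a clock, $a$ records the visible data, and $b^j$ amplifies what is visible at depth $s_j$.

A data point is $u=(h,\xi_0,\dots,\xi_K)$, with independent coordinates. The label $h$ is uniform on $\{1,\dots,d\}$ and each $\xi_k$ is uniform on $[-1,1]$. (A Borel bijection moves the data into $\R^p$, if one wants the convention of~\cite{bj}.) Put
\[
f_I(u)=\one\{h\in I\}-|I|/d,\qquad \phi_k(z)=\chi\big(e^{2s_0}(z-q^k)\big)\quad(0\le k\le K).
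\]
The $\phi_k$ have disjoint supports that avoid $0$. Each $\phi_k$ equals $1$ near $q^k$ and equals $0$ near every other power of $q$.

Let $\ell_j=\gamma q^Ke^{-4s_0-3s_j}$, so that $\nu^{-2}\ell_j\ge e^{-11s_j}$. Choose a smooth $\tau_j:\R\to[0,1]$ that vanishes for $|y|\le\ell_j$ and equals $1$ for $|y|\ge(1+\nu^{-2})\ell_j$, with $|\tau_j'|\le Ce^{11s_j}$ and $|\tau_j''|\le Ce^{22s_j}$. Writing $a(r)$ for the $r$-th coordinate of $a$, define
\[
G_j(a)=\sum_Iv_I\prod_{r\in I}\tau_j(a(r))\prod_{r\notin I}\big(1-\tau_j(a(r))\big).
\]
This is a convex combination of unit vectors, affine in each $\tau_j(a(r))$. Hence $|G_j|\le1$. Its first and second derivatives have norms at most $Cde^{11s_j}\le Ce^{12s_j}$ and $Cd^2e^{22s_j}\le Ce^{24s_j}$.

For $\theta\in[1,2]$ let $l(x,u)=\frac12|x|^2-R_1-R_2-R_3$, where
\begin{align*}
R_1&=e^{-4s_0}\,\chi(|a|)\,a(h)\sum_{k<K}q^{k+1}\xi_k\phi_k(z),\\
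R_2&=\xi_K\phi_K(z)\sum_{j\le J}e^{-25s_j}\chi(|b^j|)\,\langle b^j,G_j(a)\rangle,\\
R_3&=\frac{\theta H}{M}\sum_{j\le J}\sum_If_I(u)\,e^{-56s_j}\Psi_I(e^{28s_j}b^j).
\end{align*}
Each $R_i$ is smooth in $x$, vanishes near $0$, and has mean zero in $u$. By the product rule, the Hessian of $R_1$ has norm at most $C$, and that of $R_2$ has norm at most $C\sum_je^{-s_j}\le C$. The Hessian of $R_3$ is block diagonal, with norm at most $CH/M$ by Lemma~\ref{l:cones}. For large $M$, therefore, $\nabla l(\cdot,u)$ is $H$-Lipschitz. This proves Assumption~\ref{a1} and (i).

We now take $\theta$ uniform on $[1,2]$, independent of everything else, and bound the failure probability in (ii) by $0.01$. Fubini's theorem then supplies a fixed $\theta$.

\emph{Step 2: choosing the depth.} On $\{\Gamma_K\ge C_1\}$ some $s\ge s_0$ has $HTV_K(s)\ge C_1s/2$. In particular $s\le HT\le s_J$, and $K\ge HT\ge2$. Rounding $s$ up gives an index $j\le J$ with
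\begin{equation}\label{depth}
HT\,V_K(s_j)\ge C_1s_j/4 .
\end{equation}
Let $j$ be the least such index. It is a function of $W_0,\dots,W_{K-1}$.

\emph{Step 3: recording the visible data.} Write $u_i=(h_i,\xi_{i,0},\dots,\xi_{i,K})$, and let $e_1,\dots,e_d$ be the standard basis. The weights sum to one, and every $\phi_k'$ vanishes at the powers of $q$. Hence $z_k=q^k$ for all $k$. Also every block $b^0,\dots,b^J$ stays at $0$ up to time $K$. As long as the earlier values of $a$ have norm less than one,
\[
a_k=e^{-4s_0}\gamma q^k\sum_{t<k}U_t\quad(k\le K),\qquad U_t=\sum_iw_{i,t}\,\xi_{i,t}\,e_{h_i}.
\]
All these vectors have norm at most $e^{-4s_0}\gamma\sum_{t<K}q^t|U_t|$, and $\E|U_t|^2\le1$. By Markov's inequality, the formula holds up to time $K$ outside probability $e^{-4s_0}$.

Put $X=\sum_{t<K}U_t$, and condition on the weights and the labels. The coordinate $X(r)$ is a linear combination of independent uniform variables. Its largest absolute coefficient is $m_r=\max\{|w_{i,t}|:h_i=r,\ t<K\}$, taken to be $0$ if no label equals $r$. If $m_r=0$ then $X(r)=0$. Otherwise $X(r)$ has a symmetric log-concave density, which at $y$ is at most $\min\{1/(2m_r),1/(2|y|)\}$. At most $n$ indices have $m_r>0$. So outside probability $2n\nu^{-2}$, all of them satisfy
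\[
|X(r)|>\nu^{-2}m_r\qquad\text{and}\qquad |X(r)|\notin\big[e^{-3s_j},(1+\nu^{-2})e^{-3s_j}\big].
\]
Let $I=\{r:|X(r)|>e^{-3s_j}\}$. The second property gives $G_j(a_K)=v_I$. The first gives $h_i\in I$ for all $i\in S_K(s_j)$. Every element of $I$ is the label of some data point, so $N_I=\#\{i:h_i\in I\}$ is at least $|I|$. Consequently
\begin{equation}\label{mu}
\mu:=\frac1n\sum_if_I(u_i)=\frac{N_I}n-\frac{|I|}{2n}\ge\frac{N_I}{2n}\ge\frac{V_K(s_j)}2 .
\end{equation}

\emph{Step 4: selecting a direction.} At time $K$ only $R_2$ is active, and
\[
b^j_{K+1}=\gamma e^{-25s_j}\Big(\sum_iw_{i,K}\,\xi_{i,K}\Big)v_I .
\]
Some weight in $W_K$ is at least $1/n$. Hence the sum exceeds $1/(n\nu)$ in absolute value outside probability $1/\nu$, and then $|b^j_{K+1}|\ge e^{-27s_j}$.

\emph{Step 5: divergence.} After time $K$ only $R_3$ is active. Put $\alpha=\gamma H/M$. As long as $b_k^j$ is a multiple of $v_I$ with norm greater than $2e^{-28s_j}$, Lemma~\ref{l:cones} gives
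\begin{equation}\label{mult}
b^j_{k+1}=(1-\gamma+\theta\alpha F_k)\,b_k^j,\qquad F_k=\sum_iw_{i,k}f_I(u_i).
\end{equation}
Nothing in Steps 2--4 involves $\theta$. Condition on the data and $W_0,\dots,W_K$. By \eqref{W}, the $F_k$ with $k>K$ are iid with mean $\mu$ and variance at most $1/m$. By \eqref{depth}, \eqref{mu} and $s_j\ge\gamma K$,
\[
\frac1{20}\ge\alpha\mu\ge\frac{1250\,s_j}K\ge2\gamma .
\]
So Lemma~\ref{l:growth} applies, with failure probability at most $C\alpha^2/(m\gamma)\le C/M^2$. On its event the products never fall below $e^{-2}$, and $e^{-27s_j-2}>2e^{-28s_j}$. By induction, \eqref{mult} holds for all $k>K$.

For $k\ge2K$ we have $k-K-1\ge k/4$. Therefore
\[
|x_k|\ge|b_k^j|\ge\exp\big(31s_jk/K-27s_j-2\big)\ge e^{s_0k/K}\ge n^{k/K}e^{\gamma k}.
\]
The total failure probability is at most $4/\nu+C/M^2$, which is below $0.01$ for large $M$.
\end{proof}

\subsection*{Proofs for the Reuse Horizon}
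By Theorem~\ref{upper}, $K$ is safe if $n\ge A^4$ and $\Pp(\Gamma_K\le1/200)\ge0.9$. By Theorem~\ref{lower}, $2K$ is fatal if $\Pp(\Gamma_K\ge C_1)\ge0.99$. It remains to estimate $\Gamma_K$.

\begin{proof}[Proof of Corollary~\ref{c:all}]
The bound $\Gamma_K\le HT/\log n$ proves the claim about safety.

Now suppose $T\ge\log\nu$, and take $s=2T\ge s_0$. The vector $\omega=\frac1K\sum_{k<K}W_k$ has coordinate sum one, and $\E|\omega|^2\le\frac1n+\frac1{Km}$. The indices outside $S_K(s)$ contribute at most $ne^{-s}\le\frac12$ to that sum. By the Cauchy--Schwarz inequality, $|S_K(s)|\ge1/(4|\omega|^2)$. With probability at least $0.99$ we have $|\omega|^2\le200/\min(n,Km)$, and then
\[
\Gamma_K\ge\frac{\kappa V_K(s)}2\ge\frac{\kappa}{1600}\min\Big(1,\frac{Km}n\Big).
\]
This exceeds $C_1$ when $\kappa\ge C$ and $K\ge Cn/(\kappa m)$. Finally, $n\ge A^4$ implies $\kappa A\log\nu\le Cn$, that is, $\gamma^{-1}\log\nu\le Cn/(\kappa m)$.
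\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:exch}]
Let $1\le K\le cK_*/\kappa$, so that $200K\le K_*-1$. By minimality of $K_*$,
\[
\E V_K(200HT)\le K\,\Pp\big(|w|>e^{-H\gamma(K_*-1)}\big)\le2K/K_*\le2c/\kappa .
\]
Since $\Gamma_K\le\max\{1/200,\ \kappa V_K(200HT)\}$, Markov's inequality shows that $K$ is safe for small $c$.

Put $y=H\gamma K_*$. Then $K_*\le Ay\le n^{1/4}e^y$. Chebyshev's inequality gives $1\le K_*e^{2y}/n$. Hence $\log n\le4y$ and $\log\nu\le5y$. Take $K=LK_*$ for an integer $L\ge10$, and $s=y+s_0\le HT(6/L+1/\kappa)$. We have $\E[1-V_K(s)]\le e^{-L}$. So with probability at least $0.99$, $V_K(s)\ge\frac12$ and $\Gamma_K\ge(12/L+2/\kappa)^{-1}$. This exceeds $C_1$ for large $L$ and $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}]
(i) Safety follows from Corollary~\ref{c:all}. As $n\to\infty$, $\sqrt{mn}\,w_{1,0}$ converges in law to $X_1-\E X_1$, which is not identically zero. Thus $\Pp(|w_{1,0}|>1/n)$ stays bounded away from zero. Take $K=\lceil tK_n\rceil$ with $t$ fixed. Since $K\to\infty$, we have $V_K(s_0)\to1$ in probability. Also $HT/s_0\to(1/\kappa+1/t)^{-1}$, which exceeds $C_1$ for large $t$ and $\kappa$.

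(ii) Each weight $w$ has the Beta law with parameters $a=\frac{m-1}{n-m}$ and $b=(n-1)a$. For large $n$, $\frac m{2n}\le a\le\frac mn$ and $1\le b\le m$. Since $b\ge1$, this law is stochastically below the Beta$(a,1)$ law, and its density on $(0,\frac1{2m})$ is at least $\frac a2x^{a-1}$. So for $s\ge\log(2m)$,
\begin{equation}\label{beta}
\frac a2e^{-as}\big(s-\log(2m)\big)\le\Pp(w>e^{-s})\le as .
\end{equation}
Two coordinates of a Dirichlet vector satisfy $w_2=(1-w_1)Y$ with $Y\ge0$ independent of $w_1$. Hence $\Pp(w_2\le\epsilon\mid w_1)$ increases with $w_1$, and $\Pp(w_1\le\epsilon,w_2\le\epsilon)\le\Pp(w\le\epsilon)^2$. Raising this to the power $K$ shows that the events $\{i\notin S_K(s)\}$ are pairwise nonpositively correlated. Therefore
\begin{equation}\label{varV}
\operatorname{Var}V_K(s)\le1/n .
\end{equation}

Take $K=\lfloor tK_n\rfloor$. By \eqref{beta}, $\E V_K(s)\le Kms/n\le t^2s/(HT)$. Consider the points $s=2^jT$ in $[T,400HT]$, whose number does not depend on $n$. By \eqref{varV}, with probability tending to one, $V_K(s)\le2t^2s/(HT)$ at all of them. Since $V_K$ is nondecreasing and at most one, this gives $\Gamma_K\le\max(4t^2,1/200)$. So $K$ is safe for $t=1/30$.

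Now take $K=\lceil tK_n\rceil$ with $t^2=7C_1$, and $s=HT/t^2$. Then $s$ has order $\sqrt n$. If $\kappa\ge2t^2$, we have $s\ge s_0$ for large $n$. By \eqref{beta}, for large $n$,
\[
K\,\Pp(w>e^{-s})\ge\frac{Kms}{6n}\ge\frac16 .
\]
Thus $\E V_K(s)\ge1-e^{-1/6}>1/7$. By \eqref{varV}, $\Gamma_K\ge t^2/7=C_1$ with probability tending to one.

(iii) Here $V_K(s)\le Km/n$ for every $s$, so $\Gamma_K\le\kappa Km/n$. This proves safety, and Corollary~\ref{c:all} shows that $CK_n$ is fatal.
\end{proof}
\end{document}
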